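\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rKL}{\textup{r-KL}}
\newcommand{\fKL}{\textup{f-KL}}
\DeclareMathOperator{\softmax}{softmax}

\title{Multi-Armed Sampling Without Exploration:\\ A Short Proof by Importance Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pedramfar and Ravanbakhsh showed that sampling from the softmax of the empirical rewards is nearly optimal for the multi-armed sampling problem, under every notion of regret they consider. We give a short, self-contained proof of their theorem, including its extension to optimistic and pessimistic estimates. An importance-weighting identity controls the frequencies of the actions through one variance computation, and all the regret bounds follow from it. The argument needs no burn-in time, no high-probability event and no preliminary lower bound on the number of pulls. It also proves more: the greedy algorithm loses only logarithmic factors, forward-KL regret does not require bounded noise, and the smallest target probability enters only through its logarithm.
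\end{abstract}

\section{INTRODUCTION}

In entropy-regularized reinforcement learning and in the fine-tuning of generative models, a learner has to sample from a distribution $p \propto \exp(r)$ while seeing only noisy values of the reward $r$. \citet{PR25} introduced the finite version of this task, called multi-armed sampling. Their main result (Theorem~5 of that paper, extended in its Theorem~6) is that hardly any exploration is needed. Sampling from the softmax of the current estimates has simple regret about $T^{-1/2}$ in total variation and about $T^{-1}$ in either KL divergence. This holds for the sampling distribution and also for the empirical distribution of the actions.

The difficulty is a circularity: an arm is estimated well only if it is pulled often, and it is pulled at the right rate only if it is estimated well. The original proof goes around this circle. On a high-probability event, crude estimates give a linear lower bound on the counts after a burn-in time. This gives accurate estimates, then an accurate policy, and finally accurate counts. Six further lemmas treat the combinations of distance and type of regret.

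We avoid the circle. Let $\eps_j$ be the current estimation error of arm $j$, so that the algorithm plays $j$ with probability proportional to $p_j e^{\eps_j}$.
\emph{If we give that pull the weight $e^{-\eps_j}$, the expected weights of the arms are exactly proportional to $p$, however poor the estimates are.}
Removing the weight from the $n$-th pull of an arm costs about $n^{-1/2}$. Hence removing all the weights costs about $\sqrt{kt}$ after $t$ steps with $k$ arms, whichever arms were pulled. We obtain accurate counts directly, and an accurate policy is then a short corollary.

Related guarantees are known for KL-regularized bandits \citep{Zhao25,Wu25,Ji26,Wang26,PR26}, some with short proofs. They concern the sampling distribution and assume rewards in a known bounded range, so they do not give the whole theorem. The only earlier proof of it that we know is the original one. Appendix~\ref{apx:related} discusses these works and the origins of our tools.

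\subsection{Outline and Contributions}

\begin{enumerate}
\item We reduce all notions of regret to two quantities (Section~\ref{sec:relation}), and bound both using one importance-weighted martingale (Theorem~\ref{thm:core}).
\item We deduce Theorems~5 and~6 of \citet{PR25} (Theorem~\ref{thm:main}). This includes action-level forward-KL regret, and forward-KL regret with perturbed estimates, for which that paper does not write out a proof.
\item The same argument removes the bounded-noise assumption and the factor $\exp(O(\sqrt{\log T}))$ for the greedy algorithm. It also improves the dependence on the target (Table~\ref{tbl:main}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Leading terms of the expected simple regret of greedy sampling after a logarithmic warm-up, at a fixed noise level. Here $\alpha=\min_i p_i\le 1/k$.}
\label{tbl:main}
\smallskip
\begin{tabular}{llll}
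\toprule
Distance & Level & \citet{PR25} & This paper\\
\midrule
TV & policy & $\sqrt{\log T/(\alpha T)}$ & $\sqrt{k\log T/T}$\\
TV & action & $(\alpha^{-1/2}+k)\sqrt{\log T/T}$ & $\sqrt{k\log T/T}$\\
r-KL & policy & $\log T/(\alpha^2T)$ & $k\log T/T$\\
r-KL & action & $\log^2T/(\alpha^2T)$ & $k\log T\log(T/\alpha)/T$\\
f-KL & policy & $\log T/(\alpha^2T)$, bounded noise & $k\log T/T$\\
f-KL & action & $\tilde O(1/T)$, bounded noise & $k\log T\log(T/\alpha)/T$\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM SETUP}

There are $k\ge2$ arms and $T$ time-steps. At time $t$ the agent plays an arm $a_t\in[k]$ and observes a fresh sample from a distribution $P_{a_t}$. Each $P_i$ has mean $r_i$ and is $\sigma$-subgaussian, that is, $\E_{x\sim P_i}e^{\theta(x-r_i)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. The class of such environments is denoted by $\mathcal E^k_{\mathrm{SG}}(\sigma^2)$. By Hoeffding's lemma it contains those whose noise is bounded by $\sigma$.

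The target is $p=\softmax(r)$, given by $p_i=e^{r_i}/\sum_je^{r_j}$, and we put $\alpha=\min_ip_i$. Let $n_{t,i}$ be the number of pulls of arm $i$ in the first $t$ steps, and let $\bar x_{t,i}$ be the average of the corresponding observations. The empirical distribution of the actions is $q_t=n_t/t$. The distribution of $a_t$ given the earlier actions and observations is $\hat\pi_t$.

We write $a\vee b=\max\{a,b\}$. Asymptotic notation refers to $T\to\infty$. The symbol $\tilde O$ hides powers of $\log T$, and $\hat O^{1/2}$ hides a factor $\exp(O(\sqrt{\log T}))$.

\section{NOTIONS OF REGRET}

We use the definitions of \citet{PR25}. The statistical distance $d$ is one of
\[
d^{\TV}(u,p)=\frac12\sum_i|u_i-p_i|,\qquad
d^{\rKL}(u,p)=\sum_iu_i\log\frac{u_i}{p_i},\qquad
d^{\fKL}(u,p)=\sum_ip_i\log\frac{p_i}{u_i}.
\]
The simple and cumulative regrets, at the policy level and at the action level, are
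\[
\mathcal{SPR}_T=d(\hat\pi_T,p),\quad
\mathcal{CPR}_T=\sum_{t\le T}d(\hat\pi_t,p),\quad
\mathcal{SAR}_T=d(q_T,p),\quad
\mathcal{CAR}_T=\sum_{t\le T}d(q_t,p).
\]
Each has an \emph{environment} version, in which $\hat\pi_t$ or $q_t$ is averaged over the randomness of the policy before $d$ is applied.

\begin{remark}\label{rem:fkl}
Forward KL is infinite unless its first argument has full support. As in \citet[Remark~1]{PR25}, the sum $\mathcal{CPR}^{\fKL}_T$ omits the deterministic warm-up. The sum $\mathcal{CAR}^{\fKL}_T$ starts at $t=k$, since the earlier terms are infinite for every policy.
\end{remark}

\section{RELATION BETWEEN THE NOTIONS OF REGRET}\label{sec:relation}

\paragraph{Environment regret.}
All three distances are convex in their first argument. By Jensen's inequality, each expected environment regret is at most the corresponding expected regret, so we only need to bound the latter.

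\paragraph{Statistical distance.}
For distributions $u,v$ with full support, define
\[
J(u,v)=\sum_i(u_i-v_i)\log\frac{u_i}{v_i},
\qquad
\Delta(u,v)=\sum_i\frac{(u_i-v_i)^2}{u_i\vee v_i}.
\]
Since $J=d^{\rKL}+d^{\fKL}$, a bound on $J$ covers both directions of KL.

\begin{lemma}\label{lem:compare}
We have
$2\,d^{\TV}(u,v)^2\le\Delta(u,v)\le J(u,v)\le\big(1+\max_i|\log(u_i/v_i)|\big)\,\Delta(u,v)$.
\end{lemma}

\begin{proof}
The first inequality follows from Cauchy--Schwarz and $\sum_i(u_i\vee v_i)\le2$. For the others, let $y=|\log(u_i/v_i)|$. The $i$-th terms of $\Delta$ and $J$ are $|u_i-v_i|(1-e^{-y})$ and $|u_i-v_i|\,y$. From $e^{\pm y}\ge1\pm y$ we get $1-e^{-y}\le y\le(1+y)(1-e^{-y})$.
\end{proof}

\section{THE ALGORITHM AND ITS REGRET}

Algorithm~\ref{alg} is the family analyzed by \citet{PR25}. With $C=0$ it is their Greedy Active Sampling with Warm-up, and with $C=0$ and $M=1$ it is the greedy algorithm. Taking $C>0$ allows optimism and pessimism. The choice of $\hat r_t$ may depend on the past and on private randomness.

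\begin{algorithm2e}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\caption{Active sampling within confidence bounds \citep{PR25}}
\label{alg}
\Input{Horizon $T$, an integer $M\ge1$ with $m:=Mk<T$, and $C\ge0$}
Play the arms in cyclic order for the first $m$ steps\;
\For{$t=m$ \KwTo $T-1$}{
Choose $\hat r_t$ with $|\hat r_{t,i}-\bar x_{t,i}|\le2C\sigma\sqrt{\log T/n_{t,i}}$ for every $i$\;
Draw $a_{t+1}$ from $\hat p_{t+1}:=\softmax(\hat r_t)$ and play it\;
}
\end{algorithm2e}

All our bounds are expressed through one number, which does not depend on the rewards:
\begin{equation}\label{eq:G}
G=66k\big(1+(5+2C)^2\sigma^2\log T\big)
\exp\left(\frac{12\sigma\big(\sqrt{\log k}+C\sqrt{\log T}\big)}{\sqrt M}+\frac{72\sigma^2}{M}\right).
\end{equation}

\begin{theorem}\label{thm:core}
In every environment in $\mathcal E^k_{\mathrm{SG}}(\sigma^2)$, Algorithm~\ref{alg} satisfies
\[
\E\,\Delta(q_t,p)\le\frac{G+8m}{t}\quad(m\le t\le T),
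\qquad
\E\,J(\hat p_{t+1},p)\le\frac Gt\quad(m\le t<T).
\]
\end{theorem}

The proof is in Appendix~\ref{apx:proof}. Summing over time gives the next result, which contains Theorem~5 (for $C=0$) and Theorem~6 (for general $C$) of \citet{PR25}.

\begin{theorem}\label{thm:main}
Fix $C\ge0$ and an environment in $\mathcal E^k_{\mathrm{SG}}(\sigma^2)$. The following bounds hold for the expected regrets of Algorithm~\ref{alg}, at both levels and also in the environment versions.
\begin{enumerate}
\item[(i)] Suppose that $M\ge36\sigma^2\log T$ and $M=\tilde O(1)$. In total variation, the simple regrets are $\tilde O(T^{-1/2})$ and the cumulative regrets are $\tilde O(T^{1/2})$. In reverse and forward KL, they are $\tilde O(T^{-1})$ and $\tilde O(1)$, respectively.
\item[(ii)] If $M=1$, these bounds hold with $\hat O^{1/2}$ in place of $\tilde O$. If also $C=0$, they hold with $\tilde O$.
\end{enumerate}
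\end{theorem}

\begin{proof}
Let $G'=G+8m$ and $\ell=1+\log(T/\alpha)$, and let $d^{\KL}$ stand for either KL distance. After the warm-up, $\hat\pi_{t+1}$ is the conditional mean of $\hat p_{t+1}$ given the history, so $\E\,d(\hat\pi_{t+1},p)\le\E\,d(\hat p_{t+1},p)$ by convexity. For $t\ge k$ we have $q_{t,i}\ge1/T$, so $J(q_t,p)\le\ell\,\Delta(q_t,p)$. Theorem~\ref{thm:core}, Lemma~\ref{lem:compare} and Jensen's inequality now give, for $t\ge m$,
\begin{align*}
\E\,d^{\TV}(\hat\pi_{t+1},p)&\le\sqrt{G/(2t)}, &
\E\,d^{\KL}(\hat\pi_{t+1},p)&\le G/t,\\
\E\,d^{\TV}(q_t,p)&\le\sqrt{G'/(2t)}, &
\E\,d^{\KL}(q_t,p)&\le\ell G'/t.
\end{align*}
A cumulative regret has at most $m$ other terms. Each is at most $1$ in total variation and at most $\ell$ in KL, because $d^{\rKL}(\cdot,p)\le\log(1/\alpha)$ and $d^{\fKL}(q_t,p)\le\log T$ for $t\ge k$. Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t=2}^Tt^{-1}\le\log T$, we obtain these upper bounds:
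\[
\begin{array}{c|cccc}
 & \E\,\mathcal{SPR}_T & \E\,\mathcal{CPR}_T & \E\,\mathcal{SAR}_T & \E\,\mathcal{CAR}_T\\ \hline
\rule{0pt}{3ex}\TV & \sqrt{G/T} & m+\sqrt{2GT} & \sqrt{G'/T} & m+\sqrt{2G'T}\\
\rKL & 2G/T & \ell m+G\log T & \ell G'/T & \ell(m+G'\log T)\\
\fKL & 2G/T & G\log T & \ell G'/T & \ell(m+G'\log T)
\end{array}
\]
If $M\ge36\sigma^2\log T$, the exponent in \eqref{eq:G} is at most $4+2C$, since $k<T$ and $T\ge3$. Hence $G=O(\log T)$, which gives (i). If $M=1$, then $G=O(\log T)\exp(12C\sigma\sqrt{\log T})$, which gives (ii).
\end{proof}

\begin{remark}[Longer warm-ups]\label{rem:long}
The condition $M=\tilde O(1)$ is implicit in \citet{PR25}, who describe the warm-up as logarithmic. It cannot be dropped, because $q_t$ is uniform at $t=k,2k,\dots,Mk$, and so $\mathcal{CAR}_T=\Omega(M)$ for a non-uniform target.

Several of the bounds in (i) do hold for larger $M$. Those on $\mathcal{SPR}_T$ and $\mathcal{CPR}^{\fKL}_T$ do not involve $m$. Also, the last sentence of Lemma~\ref{lem:action} lets us replace $8m$ by $4m^2/(\alpha t)$ in Theorem~\ref{thm:core}. The same summation then gives all the simple rates and all the total-variation rates for $M=\tilde O(\sqrt T)$.
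\end{remark}

\appendix

\section{RELATED WORKS}\label{apx:related}

\subsection{Sampling and KL-regularized bandits}

The problem, the regrets and the algorithm are due to \citet{PR25}, as is Theorem~\ref{thm:main} apart from the improvements listed in the introduction. \citet{Zhao25} and \citet{Ji26} prove polylogarithmic reverse-KL regret using optimism. \citet{Wu25} and \citet{Wang26} prove it for greedy sampling over a bounded function class. \citet{PR26} bound cumulative policy-level regret in both directions of KL, for any estimate inside a bounded confidence envelope. These results allow structure that we do not treat, such as reference policies, contexts or preference feedback. They do not cover action-level regret or unclipped empirical means of unbounded observations.

Bounding the KL divergence between Gibbs distributions by a weighted squared reward error is standard in this literature, following \citet{Zhao24}. The first step of Lemma~\ref{lem:policy} is an inequality of this kind. Its second step is close in spirit to \citet{Wang26}, who compare this error with the error under past policies. We compare it with the error under the realized action frequencies.

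\subsection{Urns and adaptive designs}

Summing reciprocal weights to obtain a martingale is a classical device for reinforced processes, closely related to Rubin's exponential embedding; see \citet{Davis90}. Lemma~\ref{lem:action} applies it to an urn with weights $e^{\hat r_{t,i}}$. Sampling from a plug-in estimate of a target allocation has also been studied asymptotically in clinical trial design \citep{Melfi01}.

\subsection{Divergence inequalities}

The quantity $\Delta$ is within a factor of two of the triangular discrimination \citep{Topsoe00}. Lemma~\ref{lem:compare} is a variant of the known comparison between KL divergence and Hellinger distance under a bounded likelihood ratio \citep{YB98}.

\section{PROOF OF THEOREM~\ref{thm:core}}\label{apx:proof}

We draw the observations in advance. Let $X_{i,n}\sim P_i$ be independent of each other and of the randomness of the algorithm, and let the $n$-th pull of arm $i$ return $X_{i,n}$. This does not change the law of the run \citep[Section~4.6]{LS20}. We write $\E_X$ for expectation conditional on the whole array $X$.

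Put $\xi_{i,n}=\frac1n\sum_{j\le n}X_{i,j}-r_i$ and $b=2C\sigma\sqrt{\log T}$. With maxima over $i\in[k]$ and $M\le n\le T$, define
\[
L_0=\max\sqrt n\,|\xi_{i,n}|,\qquad B_0=\max|\xi_{i,n}|,\qquad
L=L_0+b,\qquad B=B_0+b/\sqrt M.
\]
These are functions of $X$ alone, and $MB^2\le L^2$. For $m\le t<T$, the errors $\eps_{t,i}=\hat r_{t,i}-r_i$ always satisfy
\begin{equation}\label{eq:errors}
|\eps_{t,i}|\le L/\sqrt{n_{t,i}}
\qquad\text{and}\qquad
|\eps_{t,i}|\le B.
\end{equation}
Let $\mathcal F_t$ be generated by $X$ and by the actions and estimates up to time $t$. Each action is drawn with fresh randomness independent of $X$, so
\begin{equation}\label{eq:tilt}
\P(a_{t+1}=j\mid\mathcal F_t)=\hat p_{t+1,j}=\frac{p_je^{\eps_{t,j}}}{z_t},
\qquad\text{where }z_t=\sum_ip_ie^{\eps_{t,i}}\ge e^{-B}.
\end{equation}
We first prove the two bounds for fixed $X$, and then average over $X$.

\begin{lemma}[Action level]\label{lem:action}
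For $m\le t\le T$,
\[
t\,\E_X\Delta(q_t,p)\le8m+4k(1+8L^2)e^{2B}.
\]
The term $8m$ may be replaced by $4m^2/(\alpha t)$.
\end{lemma}

\begin{proof}
For $s>m$, give the $s$-th action the weight $w_s=\exp(-\eps_{s-1,a_s})$. Then
\begin{equation}\label{eq:identity}
n_{t,i}-tp_i=(M-mp_i)
+\underbrace{\sum_{s=m+1}^tw_s(\one_{a_s=i}-p_i)}_{N_i}
+\underbrace{\sum_{s=m+1}^t(1-w_s)(\one_{a_s=i}-p_i)}_{R_i}.
\end{equation}
The weight cancels the error in \eqref{eq:tilt}: for every function $f$ on $[k]$,
\[
\E[w_sf(a_s)\mid\mathcal F_{s-1}]=\frac1{z_{s-1}}\sum_jp_jf(j).
\]
Taking $f(j)=\one_{j=i}-p_i$ shows that the terms of $N_i$ are martingale differences. Taking $f(j)=(\one_{j=i}-p_i)^2$ and using $w_s\le e^B$ shows that each has conditional variance at most $e^{2B}p_i$. Therefore
\[
\E_XN_i^2\le e^{2B}\,tp_i.
\]

By \eqref{eq:errors}, a pull of an arm that has been pulled $n$ times before has $|1-w_s|\le Le^B/\sqrt n$. Hence the sum of $|1-w_s|$ over the pulls of arm $j$ up to time $t$ is at most $2Le^B\sqrt{n_{t,j}}$. Since $\sum_j\sqrt{n_{t,j}}\le\sqrt{kt}$,
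\[
|R_i|\le2Le^B\sqrt{n_{t,i}}+2Le^Bp_i\sqrt{kt}.
\]

Now square \eqref{eq:identity}, using $(x_1+\dots+x_4)^2\le4(x_1^2+\dots+x_4^2)$, and divide by $n_{t,i}\vee tp_i$:
\[
t\,\Delta(q_t,p)=\sum_i\frac{(n_{t,i}-tp_i)^2}{n_{t,i}\vee tp_i}
\le4\sum_i\left[\frac{(M-mp_i)^2}{n_{t,i}\vee tp_i}+\frac{N_i^2}{tp_i}+4L^2e^{2B}(1+kp_i)\right].
\]
Because $|M-mp_i|\le n_{t,i}\vee tp_i$, the first terms in the brackets sum to at most $\sum_i|M-mp_i|\le2m$. The second terms sum to at most $ke^{2B}$ in expectation, and the third sum to $8kL^2e^{2B}$. This proves the bound. For the last claim, bound the sum of the first terms by $\sum_i(M-mp_i)^2/(tp_i)=(M^2\sum_ip_i^{-1}-m^2)/t\le m^2/(\alpha t)$ instead.
\end{proof}

\begin{lemma}[Policy level]\label{lem:policy}
For $m\le t<T$, we have $t\,\E_XJ(\hat p_{t+1},p)\le46kL^2e^{6B}$.
\end{lemma}

\begin{proof}
Write $u=\hat p_{t+1}$ and $\eps=\eps_t$. By \eqref{eq:tilt}, $J(u,p)=\sum_i(u_i-p_i)\eps_i$ and $u_i\vee p_i\le e^{2B}p_i$. Cauchy--Schwarz gives $J(u,p)^2\le\Delta(u,p)\sum_i(u_i\vee p_i)\eps_i^2$. Since $\Delta\le J$,
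\[
J(u,p)\le e^{2B}\sum_ip_i\eps_i^2.
\]
Any positive numbers $x,y$ satisfy $x\le2y+(x-y)^2/(x\vee y)$: this is clear if $x\le y$, and otherwise the right side equals $x+y^2/x$. Take $x=p_i$ and $y=q_{t,i}$, and use \eqref{eq:errors}:
\[
\sum_ip_i\eps_i^2\le2\sum_iq_{t,i}\eps_i^2+B^2\Delta(q_t,p)\le\frac{2kL^2}{t}+B^2\Delta(q_t,p).
\]
By Lemma~\ref{lem:action},
\[
t\,\E_XJ(u,p)\le e^{2B}\big(2kL^2+8kMB^2+4kB^2e^{2B}+32kL^2B^2e^{2B}\big).
\]
The claim follows from $B^2\le MB^2\le L^2$ and $B^2\le e^{2B}$.
\end{proof}

The remaining step involves only averages of independent samples. We use the inequality of \citet{Ville39}: a nonnegative supermartingale started at $1$ ever reaches the level $a>0$ with probability at most $1/a$.

\begin{lemma}[Averaging over the observations]\label{lem:average}
We have $46k\,\E\big[(1+L^2)e^{6B}\big]\le G$.
\end{lemma}

\begin{proof}
Fix an arm, a sign and $y>0$. By subgaussianity, $\exp\big(n(\pm y\xi_{i,n}-y^2/2)/\sigma^2\big)$ is a supermartingale in $n$, started at $1$. It exceeds $e^{n_0y^2/(2\sigma^2)}$ if $\pm\xi_{i,n}>y$ for some $n\ge n_0$. Hence $\P(\sup_{n\ge n_0}|\xi_{i,n}|>y)\le2e^{-n_0y^2/(2\sigma^2)}$ for each $n_0\ge1$. With $\tau=\sigma/\sqrt M$, union bounds give
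\[
\P(L_0/\sigma>x)\le2kT\,e^{-x^2/2},
\qquad
\P(B_0/\tau>x)\le2k\,e^{-x^2/2}
\qquad(x>0).
\]
If a variable $Y$ has tail at most $Ke^{-x^2/2}$ with $K\ge1$, then $U=(Y-\sqrt{2\log K})\vee0$ has tail at most $e^{-x^2/2}$. Thus $U^2/2$ is stochastically dominated by a standard exponential variable, which gives
\[
\E U^4\le8,
\qquad
\E e^{aU}\le e^{a^2}\,\E e^{U^2/4}\le2e^{a^2}.
\]
We apply this to $L_0/\sigma$, and to $B_0/\tau$ with $a=12\tau$. Since $T\ge3$, $2kT\le T^3$ and $2k\le k^2$,
\[
(\E L_0^4)^{1/4}\le\sigma\big(\sqrt{6\log T}+8^{1/4}\big)\le5\sigma\sqrt{\log T},
\qquad
(\E e^{12B_0})^{1/2}\le\sqrt2\,e^{12\tau\sqrt{\log k}+72\tau^2}.
\]
By the Cauchy--Schwarz and Minkowski inequalities,
\[
\E\big[(1+L^2)e^{6B}\big]
\le\Big(1+\big((\E L_0^4)^{1/4}+b\big)^2\Big)\,e^{6b/\sqrt M}\,(\E e^{12B_0})^{1/2}.
\]
Substituting the two estimates and using $46\sqrt2<66$ gives the value of $G$ in \eqref{eq:G}.
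\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Both $4k(1+8L^2)e^{2B}$ and $46kL^2e^{6B}$ are at most $46k(1+L^2)e^{6B}$. Take expectations in Lemmas~\ref{lem:action} and~\ref{lem:policy}, and apply Lemma~\ref{lem:average}.
\end{proof}

\end{document}
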